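# A (5/6 − ε)-approximation of the advantage over a random tour, and an (11/12 − ε)-approximation for metric Max TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the undirected traveling salesman problem with rational weights of arbitrary sign. For every fixed ε > 0, a randomized algorithm running in expected polynomial time recovers, in expectation, a fraction 5/6 − ε of the gap between the average tour and the optimal tour. This gives expected ratios of 11/12 − ε for metric Max TSP, 5/6 − ε for Max TSP, and 5/6 − ε in the differential measure. The algorithm uses Mömke's recent polynomial algorithm for weighted triangle-free 2-factors.

Keywords: Analysis of algorithms, maximum traveling salesman problem, dependent rounding, traveling salesman polytope.

## 1 Introduction

Let V be a set of n vertices, let E be the set of all pairs of vertices, and let w: E → ℚ. Write *opt* for the largest weight of a tour and *avg* for the mean weight of all tours. Following Håstad and Venkatesh [9], we call w(T) − avg the *advantage* of a tour T. Max TSP is the case w ≥ 0. In metric Max TSP, w also obeys the triangle inequality.

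For Max TSP, Serdyukov [16] obtained the ratio 3/4, and Dudycz, Marcinkowski, Paluch and Rybicki [4] obtained 4/5. For the metric problem, Kostochka and Serdyukov [12] obtained 5/6. Hassin and Rubinstein [8] reached 7/8 − o(1) by completing Serdyukov's paths at random, and Kowalik and Mucha [13] gave a deterministic 7/8. We know of no better published ratios.

The number 7/8 lies halfway between 3/4 and 1, and in a metric a random tour already earns half of the optimum. Indeed, summing w(uv) ≤ w(uc) + w(cv) over all vertices c and all edges uv of an optimal tour gives

$$opt\le 4w(E)/n\le 2\,avg. \tag{1}$$

This suggests that the advantage is the quantity to approximate. We do so without any assumption on w, by computing a random tour T with

$$\mathbb E\,w(T)-avg\ \ge\ (\tfrac56-\varepsilon)(opt-avg). \tag{2}$$

Inequality (2) improves both 7/8 and 4/5, as well as the differential ratio 3/4 of Amano and Makino [1]. Its proof also approximates the traveling salesman polytope about its center within a factor 6/5 + ε, for large n, by a polytope with polynomial-time membership. Barvinok and Veomett [2] studied this question and report constructions with factor εn. Other comparisons with the average tour concern fixed additive gains [7] or the domination ratio for 0/1 weights [14].

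The *subtour polytope* consists of the vectors x ≥ 0 with x(δ(v)) = 2 for all v and x(δ(U)) ≥ 2 for ∅ ≠ U ≠ V. Let Q be its intersection with the convex hull of the triangle-free simple 2-factors. We use Edmonds' description of the matching polytope [5] and the following result.

**Fact (Mömke [15, Corollary 2]).** *For arbitrary rational weights, a maximum weight triangle-free simple 2-factor can be found in polynomial time.*

By the ellipsoid method [6], we can therefore optimize over Q, and write a point of Q as a convex combination of such 2-factors, in polynomial time.

Section 2 adapts the random completion of [8] to signed weights. Section 3 adapts a rule of [4] that turns a 2-factor and a matching into paths. That rule would give 5/6 were it not for certain short cycles, called kites. Sections 4 and 5 remove the kites with a vanishing loss, and Section 6 proves (2).

All o(·) and O(·) bounds are uniform in the weights and the vertices. We set

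$$N=2\lceil\log^2 n\rceil,\qquad L=N^5,\qquad D=\lceil\sqrt{\log n}\,\rceil,\qquad \eta=1/\lceil\sqrt D\,\rceil .$$

## 2 The completion of Hassin and Rubinstein

For g ∈ ℝ^E put σ_v = (g(δ(v)) − g(E)/(n−1))/(n−2). The *centered* vector g_uv − σ_u − σ_v sums to zero at every vertex. Centering w shifts all tours by the same amount. We assume from now on that w is centered, so avg = 0, and that n is large.

Let Λ be the maximum of w over the subtour polytope. Put r_v = (1/n) Σ_u |w(uv)| and w⁺ = max(w, 0).

**Lemma 1** *If g_e ≥ −1/n for all e and Σ_{e∋v} |g_e| ≤ 1 for all v, then w·g ≤ 12Λ. Hence Σ_v r_v ≤ 24Λ, and w⁺·g ≤ 12Λ max_v g(δ(v)) for every g ≥ 0.*

**Proof:** Here |σ_v| ≤ 2/(n−2), so the centered vector g′ has entries at least −6/n. The vector y = 2/(n−1) + g′/12 has degree 2 everywhere and entries at least 3/(2(n−1)). A cut with at least two vertices on each side has at least 2(n−2) edges, so y lies in the subtour polytope. Also w·y = w·g/12.

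For the two consequences, take g = sign(w)/n, or restrict g to the edges of positive weight and rescale it. ■

A *path cover* P is a spanning set of vertex-disjoint paths, where a path may be a single vertex. Put d(v) = 2 − deg_P(v). Fix K ≥ 30 and call uv *bad* if w(uv) < −K(r_u + r_v). Each vertex lies in at most n/K bad pairs. Figure 1 completes P to a tour.

```
Complete
input    A path cover P with k paths.
returns  A tour.
begin
  if k < n/7 return a uniformly random tour.
  Join the paths in random cyclic order, with random orientations,
  to form a tour T.
  while T \ P contains a bad edge:
    Orient T, and let the bad edge be u -> v.
    Find an edge a -> b of T \ P, disjoint from it, such that
      |w(ua)| <= 30 r_u,  |w(vb)| <= 30 r_v,  w(ab) <= 720 Λ/n.
    Replace uv and ab by ua and vb.
  return T.
end Complete
```
Figure 1: Completion for signed weights

**Lemma 2** *Let z ≥ 0 satisfy z(δ(v)) = 5/3 for all v. Suppose that a random path cover P satisfies, for all e and u,*

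$$\Pr(e\in P)\le z_e,\qquad \mathbb E\,d(u)=\tfrac13+o(1),\qquad \sum_v|\mathrm{Cov}(d(u),d(v))|=o(n). \tag{3}$$

*Then, for fixed K, Complete returns a tour of expected weight at least w·z − (O(1/K) + o(1))Λ.*

**Proof:** Each of the three inequalities in Figure 1 excludes at most n/30 edges of T. For the third, this is because w⁺(T) ≤ 24Λ. As n/10 + 3 < n/7, the edge ab exists. The new edges are not bad, so the loop ends.

By (3), k = ½ Σ d(v) equals (1/6 + o(1))n with probability 1 − o(1). The vector z_e − Pr(e ∈ P, k ≥ n/7) is therefore nonnegative and has degrees o(1). By Lemma 1, the edges of P contribute at least w·z − o(1)Λ. The case k < n/7 contributes zero.

Let p_uv be the probability that k ≥ n/7 and uv is a joining edge before the loop. Given such a P, this probability is d(u)d(v)/(2k−2), unless u and v are the two endpoints of one path. Put p₀ = 1/(3n). Then p_uv = O(1/n), and (3) gives Σ_v |p_uv − p₀| = o(1) for every u.

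Let w̃ be w with the weights of the bad pairs raised to zero. Since w̃(E) ≥ w(E) = 0, Lemma 1 gives

$$\sum_{uv}p_{uv}\tilde w(uv)\ \ge\ -\sum_{uv}|p_{uv}-p_0|\,\bigl(w^+(uv)+K(r_u+r_v)\bigr)\ \ge\ -o(1)\Lambda .$$

Repairing uv lowers w̃(T∖P) by at most 30(r_u + r_v) + 720Λ/n. The expected total of these amounts is O(Λ/K). When the loop ends, w and w̃ agree on T∖P. ■

It remains to construct a good path cover whose endpoints are nearly uncorrelated.

## 3 The rule of Dudycz, Marcinkowski, Paluch and Rybicki

We work in multigraphs that we call *frames*. A frame has three kinds of nodes:

- *ordinary vertices*, which are elements of V;
- *terminals*, which are contracted sets of four vertices;
- *leaves*, which are auxiliary nodes with one edge.

Each edge has two *ends*. An end at a terminal remains attached to a particular vertex of V. There are also three kinds of edges:

- *M-edges.* Every ordinary vertex has exactly one, and terminals have none.
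- *Plain edges.* Those between ordinary vertices are distinct members of E, possibly parallel to M-edges. E(S) denotes the plain edges inside a set S of ordinary vertices.
- *Links.* These are auxiliary edges, possibly loops, created in Section 5.

A *kite* is a set of four ordinary vertices spanning two M-edges. (In [4] the word refers to a short cycle, such as a 4-cycle on such a set.) An edge at a leaf is a *dummy*. To *cut* an edge is to replace it by two dummies of the same kind, one at each end. Edges between two leaves are dropped.

A *factor* is a set of plain edges and links that has degree 2 at every ordinary vertex and no triangle of plain edges on ordinary vertices. A *pair* (A,B) consists of two factors whose degrees sum to 2 at every terminal. Its vector of *values* is x = (A+B)/2. A *state* is a frame with a pair such that every link has value 1 and

$$x(E(S))<\tfrac72\quad\text{for every kite } S. \tag{4}$$

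Plain edges and links of value zero are deleted.

A *selection* uses some plain edges, some M-edges, and one end of each link. Ordinary vertices must have degree 1 or 2, and terminals must have degree at most 1. There must be no cycle on the ordinary vertices. An ordinary vertex of degree 1, or a terminal of degree 0, is *free*.

A selection may contain dummies produced by later cuts. The use of a dummy end is credited to the end from which it descends. The *target* for the expected use of an end is

$$\tfrac13\ \text{ on an M-edge},\qquad \tfrac23x_e\ \text{ on a plain edge } e,\qquad \tfrac12\ \text{ on a link}. \tag{5}$$

If the targets are met, then an ordinary vertex or terminal with j link ends is free with probability 1/3 + j/6.

Figure 2 treats states with A = B. Here A is a union of disjoint paths and cycles. Apart from the links, Step 3 is the orientation rule in the proof of [4, Lemma 1].

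```
Select
input    A state with A = B.
returns  A selection.
begin
Step 1  In every component of A with more than L edges, cut every
        L-th edge, starting from a uniformly random offset.
Step 2  Choose a set M' of M-edges that meets every cycle of plain
        edges in A, as in Lemma 3. Mark the ordinary vertices of M'.
        Mark each terminal and leaf independently with probability 1/3.
Step 3  Orient each component of A at random. Use M'.
        Use a plain edge if its tail is unmarked.
        Use a link at its tail if the tail is unmarked, and at its
        head otherwise.
end Select
```
Figure 2: Selecting paths in an integral state

**Lemma 3** *Step 2 can be carried out so that Select returns a selection meeting the targets. Each edge is cut with probability o(1), and the targets are met for every outcome of the cuts. After the cuts, the random choices are independent and each influences n^{o(1)} nodes.*

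**Proof:** Contract each cycle of plain edges. Orient the M-edges so that in-degree and out-degree differ by at most one everywhere. A cycle has at least four vertices, so it has two outgoing M-edges, where a loop counts once. Call these its *children*. By (4), the cycle meets at least three distinct M-edges. Call a third one the *parent* of the two children. Every M-edge has at most one parent and at most four children.

Cut each M-edge independently with probability η. Then cut every M-edge whose first D ancestors exist, are distinct, and all survived the first stage. An edge is cut with probability at most η + (1−η)^D = o(1). A cycle replaces a cut member of its triple by a dummy half that meets the cycle.

Each component of the parent relation now has depth O(D), size 2^{O(D)}, and at most one circuit. Color it with three colors so that every triple receives all three. To do so, color its root, or properly color its circuit, and then proceed downwards. In each component put one random color class into M′. Every M-edge is then chosen with probability 1/3, and M′ meets every cycle.

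An ordinary vertex uses exactly one of its M-edge and its outgoing end. Say that it *owns* the one it uses. It uses at most one further end, and a terminal has only one end in A, so the degree conditions hold.

Every used edge between ordinary vertices is owned by an endpoint, and an M-edge is owned by both. A cycle has as many edges as vertices. A used cycle would thus be an unmarked cycle of plain edges in A, and there is none.

Finally, a plain edge is used with probability 2/3, and a given end of a link with probability ½(2/3 + 1/3) = 1/2. ■

## 4 Two local lemmas

The first lemma is a variant of the decomposition theorems of Kobayashi and Noguchi [11] and Mömke [15]. We need a form that survives cutting.

**Lemma 4** *The symmetric difference of two factors A and A′ can be split into* chains *so that exchanging any set of chains between A and A′ gives two factors. A chain is an alternating trail, in which some nodes may be* blocks *of five ordinary vertices with their inner edges. It is either closed, or it stops at terminals or leaves. If plain edges outside the blocks are cut, the resulting pieces can also be exchanged separately.*

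**Proof:** Color A∖A′ red and A′∖A blue. At every ordinary vertex we shall pair the red ends with the blue ends. The trails follow these pairings, so exchanges preserve degrees at ordinary vertices.

In this proof, triangles and cliques consist of plain edges on ordinary vertices. A *corner* of a triangle in A ∪ A′ is a vertex where it has one red and one blue edge. Every triangle has a corner. It is *safe* if its edges are paired at some corner, or if it lies in a block. No exchange puts a whole safe triangle into one factor. So it suffices to make every triangle safe.

*Blocks.* A block is a set of five vertices spanning at least nine colored edges, that is, a K₅ or a K₅ minus an edge. Since degrees in A + A′ are 4, blocks are disjoint, and at most two ends leave each one. A triangle that meets a block lies inside it. We put a block and its outgoing edges in one chain.

*Other colored copies of K₄.* These are disjoint. Each of their vertices has one external end, and an outside ordinary vertex has at most two neighbors in the copy. The colors form either two Hamiltonian paths, or a 4-cycle and a perfect matching. Pair the ends along an alternating 4-cycle, and pair the two remaining inner edges with the external ends. The inner triangles are then safe.

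Consider a triangle pqr with only r outside. It is safe if pq is off the alternating cycle. In the second coloring, such edges pq are disjoint edges of the monochromatic 4-cycle, and we choose the alternating cycle to avoid them. In the first coloring, if pq is on the alternating cycle then r is a corner. No other triangle contains rp or rq, so the next step will make pqr safe.

*Remaining vertices.* Two unsafe triangles *conflict* at a common corner if they share an edge there. If there is no conflict at a vertex whose pairing is still open, one pairing makes all unsafe triangles with that corner safe. Repeat this as long as possible. Afterwards, every unsafe triangle has a conflict at each of its corners.

Consider a conflict at u between uva and uvb. By symmetry, let uv be red and ua, ub blue. At most one of va, vb belongs to A, so we may assume that va is blue. Then uva also has a conflict at v. Hence v has no edge in A ∩ A′, and vb is colored.

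Suppose that vb is red. The conflict at v requires either the edge ab or a third common neighbor c of u and v. The first gives a colored K₄. In the second case, a, b, c are all the other neighbors of u and v. The conflict of uvb at b then requires a colored edge ba or bc, which again gives a colored K₄. Both cases contradict the fact that uvb is unsafe.

So in every conflict, uavb is a monochromatic 4-cycle, and both triangles have corners u and v. Another unsafe triangle with corner u would conflict with one of them along ua or ub. That conflict is not of this form, because va and vb are blue. The same holds at v. We make one of the two triangles safe at u and the other at v. ■

The second lemma says that a kite with equality in (4) can meet its targets while serving as the end of a path. This is why we may contract it to a terminal.

**Lemma 5** *Let x be an average of factors, and let S be a kite with x(E(S)) = 7/2. For p ∈ S put μ_p = 2 − x(δ(p) ∩ E(S)). Then Σμ_p = 1 and 0 ≤ μ_p ≤ 1/2. For each p with μ_p > 0 there are random Hamiltonian paths U_p and U′_p of S, with p an endpoint of U_p, such that the following holds. If W_p is U_p with probability 2/3 and U′_p otherwise, then*

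*(i) each vertex is an endpoint of W_p with probability at most 2/3;*

*(ii) Σ_p μ_p Pr(e ∈ W_p) equals the target (5) for every plain edge and M-edge e inside S.*

**Proof:** The sum follows from the degrees. Factors have no triangles, so 3/2 + μ_p = x(E(S−p)) ≤ 2.

Add a root, joined to each p by an edge of value 2μ_p and capacity 1. Give each e ∈ E(S) value 2x_e and capacity 2. This is a fractional perfect b-matching with degrees 4, 4, 4, 4, 2. At an extreme point of that polytope, the fractional edges form disjoint odd cycles with half-integral values. The total value is an integer, so the number of these cycles is even. On five vertices it must be zero. Thus our vector is the mean of a random integral solution.

Take such a solution, with root edges at p and q, and let r, s be the other two vertices. Delete the root and add the two M-edges. We obtain nine edges with multiplicities at most 3. The degrees are 4 at p, q and 5 at r, s. Comparing degree sums shows that this multigraph consists of the edge rs and four perfect matchings of S. At most two of the matchings are {pq, rs}, and at most three are equal.

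A perfect matching of S together with an edge not parallel to it is a Hamiltonian path. We split one matching into its two edges, and give these edges and rs to the other three matchings:

- If {pq, rs} occurs once, split it.
- If it occurs twice, split another matching and give its edges to the two copies of {pq, rs}.
- If it does not occur, split a matching of the less frequent kind, and give its edges to two matchings of the other kind.

In each case rs goes to the remaining matching, and we obtain three Hamiltonian paths. Each of p, q is an endpoint of two of them, and each of r, s of one.

Now choose one of the two root edges at random. It lies at a given vertex p with probability μ_p. Conditionally on this, let U_p be a random one of the two paths ending at p, and let U′_p be the third path. Then W_p is uniform over the three paths, which gives (i) and (ii). ■

## 5 Removing the kites

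Algorithm Merge in Figure 3 reduces a list of pairs to a single pair. Rounding an LP solution to two cycle covers is an idea of Kaplan, Lewenstein, Shafrir and Sviridenko [10]. Random merging along short pieces is the swap rounding of Chekuri, Vondrák and Zenklusen [3].

During Merge, x denotes the mean of the 2N factors. An edge of a chain is *eligible* if it is plain and outside the blocks. A cut affects only the copy of the edge in one factor.

```
Merge
input    A frame and N pairs whose mean x satisfies (4).
returns  A frame and one pair satisfying (4).
begin
while the list contains two different pairs (A,B) and (A',B'):
  Step 1  Split A △ A' and B △ B' into chains. At each terminal, match
          the chain ends from (A,B) with those from (A',B'), and
          concatenate the chains accordingly.
  Step 2  In each resulting chain with more than L eligible edges, cut
          every L-th eligible edge, from a uniformly random offset.
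  Step 3  For each piece, toss a fair coin to decide which of the two
          pairs is changed to agree with the other on that piece.
  Step 4  while some kite S has x(E(S)) >= 7/2:
            Cut copies of edges of E(S) until x(E(S)) = 7/2.
            Record the distributions of Lemma 5 for S.
            Contract S to a terminal, dropping E(S) and its M-edges.
            Exchange chains until every pair has degree 2 at S.
return the common pair.
end Merge
```
Figure 3: Merging pairs and contracting kites

Step 4 can always be carried out. The value x(E(S)) is a multiple of 1/(2N), and one iteration changes it by O(1/N). So O(1) cuts restore equality.

After the contraction, the degrees of the pairs at S are even and have mean 2. Unless all equal 2, one pair has degree 0 and another has degree at least 4. Form their chains, concatenating at the other terminals. All chain ends at S belong to the second pair. Exchange one chain with two ends at S, or two chains with one end each. This leaves x unchanged and reduces the number of pairs of degree 0.

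The pair returned by Merge may be only half-integral. Further rounding meets a parity obstruction: a closed chain may force some terminal to have both of its edges or neither. Algorithm Round in Figure 4 allows this at one terminal, which it replaces by a link.

```
Round
input    A state with A ≠ B.
returns  A state.
begin
Step 1  Split A △ B into chains, and concatenate them at the terminals.
        Let τ be one resulting chain. Exchange some of its constituent
        chains between A and B so that every terminal on τ has one end
        in A and one in B, with at most one exception if τ is closed.
Step 2  If there is an exceptional terminal S, with edges e = Su and
        f = Sv, replace S, e and f by a link h = uv, also in τ.
Step 3  Apply Merge to N/2 copies of (A △ τ, B) and N/2 copies
        of (A, B △ τ).
Step 4  If h was created:
          if x_h = 1/2, replace h by S, e and f again;
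          if x_h = 1, keep h;
          if x_h = 0, designate one of e, f at random, and with
          probability η declare the designated edge cut.
end Round
```
Figure 4: One round

Step 1 is possible because each terminal has zero or two ends in A △ B, so the constituent chains can be set one after another. The edges e and f lie in the same factor. They are not dummies, since τ is closed. Here u and v denote vertices of V, which may lie in terminals.

We next describe how to **undo** a round, that is, how to turn a selection for its final state into one for its initial state. Call a terminal *new* if it was created in this round. By Lemma 5, an older link, having value 1, cannot end at a new terminal. For a vertex p of a new terminal, let μ′_p be the total final value of the ends at p.

**(U1)** If x_h = 1, give S the edge e when h is used at u, and the edge f otherwise. If h has since been cut, S follows the same rule but receives a dummy.

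**(U2)** Expand each new terminal. If an end at p is used, insert U_p. If no end is used, draw p from μ′ and insert U′_p. There is one exception: if the terminal carries h with value 1 and that end is unused, insert U_p with probability 1/3 and U′_p otherwise. Under the targets, the inserted path is in all cases W_p with p drawn from μ′.

**(U3)** Treat e = Su as follows, and f symmetrically.

- Suppose that u is not in a new terminal. If x_h = 0, e is designated, and the node containing u is free, add e with probability (1/3)/(1/3 + j/6). Here j is the number of link ends at that node.
- Suppose that u is in a new terminal. Consider the event that u is an endpoint of the inserted path and no end other than that of e is used at u. Let a be its probability under the targets. If x_h = 0, e is designated, and the event occurs, add e. If x_h > 0 and e is used, keep it with probability (a/2)/(1/6 + x_h/3). This is at most 1, because a ≤ 2/3 by Lemma 5(i).

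If the designated edge was declared cut, then u receives a dummy by the same rule. The terminal S receives a dummy by an independent coin with the same probability under the targets.

The result is a selection. A new terminal had at most one edge, so its expansion creates no cycle. The edges added in (U3) join a free node to the terminal S, which receives at most one.

**Lemma 6** *Suppose that, for each outcome of a round, the selection for the final state meets its targets. Then undoing the round meets the targets of the initial state. Conditionally on the history at any moment of the round, the expected use of an end is an affine function of the current values at its node. For the ends of e and f, the relevant nodes are those containing u and v.*

**Proof:** With dummies credited to the ends they descend from, the values form a bounded martingale during Merge. We give an affine expression for each end.

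An end that is still in the frame, other than those of h, has the expression (5). An edge g inside a new terminal has the expression Σ_p μ′_p Pr(g ∈ W_p), where μ′ now denotes the current values. At the moment of contraction the two expressions agree, by Lemma 5(ii).

While u is not in a new terminal, e has the expression

$$\tfrac16+\tfrac13x_h. \tag{6}$$

For x_h = 0, 1/2, 1 this gives 1/6, 1/3, 1/2, which are the probabilities produced by the rules. At the start of the round it equals the target 1/3.

Once u is in a new terminal, e has the expression a/2, where

$$a=\sum_p\mu'_p\Pr(u\text{ is an endpoint of }W_p)-\tfrac23(\mu'_u-x_h).$$

Rule (U3) produces exactly a/2 in each final case. At the moment of contraction, Lemma 5(ii) shows that the sum equals 2 − [⅔(2 − μ_u) + ⅓] = ⅓ + ⅔μ_u. Hence a/2 agrees with (6) at that moment.

Each expression is therefore a bounded martingale. It starts at the target and finishes at the true conditional expectation. ■

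The same proof applies to a call of Merge by itself, which is undone by (U2).

## 6 Improving the bound

Figure 5 gives the whole algorithm.

```
Advantage
input    A complete graph with centered weights w.
returns  A tour.
begin
Step 1  Let x* maximize w over Q, and y* over the subtour polytope.
Step 2  Sample a matching M with edge probabilities (1 - 1/n) y*/2.
        Give each unmatched vertex a dummy M-edge.
        Independently sample 2N triangle-free 2-factors with mean x*.
        If their average violates (4), set P = ∅ and go to Step 5.
Step 3  Group the 2-factors into N pairs and apply Merge.
        while A ≠ B apply Round.
Step 4  Apply Select. Undo the rounds in reverse order, and then the
        first Merge. Discard the dummies to obtain a path cover P.
Step 5  return Complete(P).
end Advantage
```
Figure 5: The algorithm for arbitrary weights

The vector (1 − 1/n)y*/2 satisfies Edmonds' constraints, so M can be sampled. Every kite has x*(E(S)) ≤ 3. By Hoeffding's inequality, the test in Step 2 fails with probability at most n²e^{−N/16} = o(1). In the next two lemmas we fix an outcome of Step 2 that passes the test.

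**Lemma 7** *Step 3 takes expected polynomial time. For each v ∈ V, the expected number of dummies at v in the final selection is o(1).*

**Proof:** Let s be the expected number of iterations of Merge in which the two pairs differ at v. Let t be the expected number of rounds in which τ has an end at v. We may truncate the process after finitely many iterations, since the bounds below do not depend on the truncation.

For an edge, let α and β be the fractions of first and of second factors that contain it. Let ψ be the sum of α(1−α) + β(1−β) over the ends at v. Exchanges of chains do not change ψ, and contractions do not increase it. A cut at v increases ψ by at most 2/N.

In an iteration counted by s, the coins decrease ψ by at least 1/N² in expectation. The expected number of cuts at v in Step 2 of that iteration is at most 8/L. Step 4 makes O(1) cuts at v in the entire run. A call of Merge starts with ψ ≤ 4, and with ψ = 0 if τ avoids v. Therefore

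$$s=O(N^2)(1+t).$$

Now let φ be the sum of x_e(1−x_e) over the ends at v. While a terminal is replaced by h, count its ends with the value x_h. Apart from cuts, φ is a supermartingale throughout the run.

In the first iteration of a round, each edge of τ lies in both factors of one pair and in neither factor of the other. Its two copies therefore move either together or independently. So if τ meets v, the coins decrease φ by at least 1/(4N²) in expectation. This gives

$$t=O(N^2)\bigl(1+s/(LN)\bigr).$$

Since L = N⁵, we get s = O(N⁴). Summing over v bounds the expected number of iterations.

The expected number of copies cut at v during Merge is at most 8s/L + O(1) = O(1). Each has value 1/(2N), so by Lemmas 3 and 6 their expected use is O(1/N). The initial M-edge at v is a dummy only when v is unmatched, and we account for that separately below. After the first Merge, v meets at most four plain edges of E. The cuts in Select and the cuts of designated edges thus contribute o(1). ■

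Here, and in the statement of Lemma 7, the count covers the dummies produced by cuts in Steps 3 and 4.

Let I_v indicate that v has degree 1 in the final selection, with all dummies counted.

**Lemma 8** *The final selection meets the targets (5) of the sampled list. Moreover, there are indicators I′_v with mean 1/3 such that Pr(I_v ≠ I′_v) = o(1) and Σ_v |Cov(I′_u, I′_v)| = o(n) for every u.*

**Proof:** The *status* of an ordinary vertex is whether it is free. The status of a terminal is which end it uses, if any. The status of a link end is whether it is used.

Rules (U1)–(U3) compute each status in the initial state of a round from at most one status in its final state, together with fresh coins. Thus I_v is determined along a single *trace*, which starts at v. The trace moves only in the following ways:

- It moves from a vertex to a new terminal that contains it.
- If x_h = 1, it moves from the exceptional terminal to an end of h, and stays there.
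- If x_h = 0, it *jumps* from the exceptional terminal along the designated edge. If that edge was declared cut, it stops instead.

Define I′_v by treating the D-th jump as cut, for the computation of this one variable. Then Pr(I_v ≠ I′_v) ≤ (1−η)^D = o(1).

At any moment, let m_v be the probability that I′_v = 1, calculated as if the targets will be met at the end of the current round. Lemma 6 shows that m_v is a martingale. It has values in [0,1] and starts at 1/3. When Select is reached, Lemma 3 shows that m_v is the true conditional probability. Step 3 ends almost surely, so m_v = 𝔼(I′_v | history) at all times. The same argument applied to the use of an end proves the first assertion.

Continue this martingale through Step 4, and reveal all random choices one at a time. Offsets and decisions to cut change no m_v. A coin in Merge changes values on O(L) edges. By Lemma 6, it matters only for traces at their nodes or at the current exceptional terminal. A choice in Select influences n^{o(1)} nodes. Every other coin concerns O(1) nodes.

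Few traces can visit a given node. During the first Merge there are at most four. Afterwards, traces move in the graph formed by the plain edges of E that survived that Merge, together with a clique on each terminal. This graph has maximum degree at most 7, and a truncated trace has length O(D). So 2^{O(D)} = n^{o(1)} truncated traces visit any node.

Consequently each random choice changes at most κ = n^{o(1)} of the numbers m_v. Let Δ_i denote the change at the i-th choice. By orthogonality of martingale increments and the Cauchy–Schwarz inequality, every c ∈ ℝ^V satisfies

$$\mathrm{Var}\Bigl(\sum_v c_vI'_v\Bigr)=\sum_i\mathbb E\Bigl(\sum_v c_v\Delta_i m_v\Bigr)^2\le\kappa\sum_v c_v^2\sum_i\mathbb E(\Delta_i m_v)^2\le\kappa\sum_v c_v^2 .$$

The covariance matrix thus has norm at most κ. Each of its rows has absolute sum at most κ√n = o(n). ■

**Theorem 1** *For every fixed ε > 0 there is a randomized algorithm, running in expected polynomial time, that takes a complete undirected graph with arbitrary rational weights and returns a tour T with*

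$$\mathbb E\,w(T)\ \ge\ avg+(\tfrac56-\varepsilon)(opt-avg).$$

**Proof:** Assume ε < 1/6, center w, and run Advantage. Put z = ⅔x* + ⅙y*, so z(δ(v)) = 5/3. Averaging the targets over Step 2 gives Pr(e ∈ P) ≤ z_e.

A vertex is unmatched in M with probability 1/n, and the test in Step 2 fails with probability o(1). By Lemmas 7 and 8, d(v) = I′_v with probability 1 − o(1). The mean of I′_v is 1/3 for every outcome of Step 2 that passes the test, so averaging over these outcomes adds no covariance. Thus (3) holds.

Choose K large in terms of ε. We have Λ = w·y* ≥ w·x* ≥ opt ≥ 0. Lemma 2 now gives, for n ≥ n₀(ε),

$$\mathbb E\,w(T)\ \ge\ \tfrac23\,w\cdot x^*+(\tfrac16-\varepsilon)\Lambda\ \ge\ (\tfrac56-\varepsilon)\,w\cdot x^*\ \ge\ (\tfrac56-\varepsilon)\,opt. \tag{7}$$

Smaller instances are solved by enumeration. ■

**Corollary 1** *For every fixed ε > 0, the following expected ratios can be achieved on undirected graphs in expected polynomial time:*

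- *11/12 − ε for metric Max TSP;*
- *5/6 − ε for Max TSP;*
- *5/6 − ε for the differential ratio (w(T) − worst)/(best − worst) of minimum or maximum TSP.*

**Proof:** Use (1), avg ≥ 0, and avg ≥ worst, respectively. For minimization, negate w. ■

**Corollary 2** *Let TSP_n be the convex hull of the tours, and let c be its center, with all coordinates 2/(n−1). For n ≥ n₀(ε),*

$$c+(\tfrac56-\varepsilon)(Q-c)\ \subseteq\ TSP_n\ \subseteq\ Q .$$

**Proof:** Tours belong to Q. Suppose that a point of the left-hand set lies outside TSP_n. It satisfies the degree equations, so it can be separated from TSP_n by a centered rational vector w. Then w·c = 0 and opt < (5/6 − ε) w·x*, which contradicts (7). ■
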